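# The Learning Curve of Laplacian-Regularised Reconstruction on Arbitrary Graphs: An Effective-Medium Characterisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-Laplacian regularisation (GLR), with label propagation as its interpolating limit, is a standard way to recover a graph signal from noisy samples. Its error can rise as samples are added, and existing bounds do not determine the resulting curve. We show that, on an arbitrary weighted graph, GLR on a random sample is approximated by one deterministic graph filter, whose vertex weights solve an explicit equation. This gives a formula for the mean squared error (MSE) at every vertex, for any signal, noise level, sample size and regularisation parameter, including zero. The approximation error is controlled, with absolute constants, by a single number $\gamma$. For sampling rates up to one half, $\gamma$ is comparable to the largest fraction of noise variance that GLR passes to an unobserved vertex. The formula therefore applies whenever GLR averages out noise. As consequences, the least noise-sensitive sample size for label propagation has order $\sqrt N$ on tori of dimension at least five, $\sqrt{N/\log N}$ in dimension four, $N^{1/3}$ in dimension three, and $\sqrt{N\log N}$ on scale-free expanders. Discarding samples at random can beat optimally tuned GLR by a factor of order $N^{1/3}$, and an explicit vertex-wise retuning removes this effect.

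## I. Introduction

Measurements on a network are usually available at only some vertices, and they carry noise. GLR fills in the rest by trading fidelity to the data against smoothness along edges [2], [3]. A user of this method needs to know what error a given number of samples will produce.

Sripathmanathan, Dong and Bronstein [1] showed that the answer is not monotone. Under a spectral condition, at low signal-to-noise ratio (SNR) and with a small regularisation parameter $\mu$, about $\sqrt N$ samples give a lower MSE than all $N$. Their argument uses an upper bound that does not depend on $\mu$ and grows with the ratio $\lambda_N/\lambda_2$ of Laplacian eigenvalues. This ratio is polynomially large on lattices and scale-free networks. Three questions remain. What is the actual error curve on a general graph? When is $\sqrt N$ the right sample size? Does the effect survive when $\mu$ is optimised for the given SNR?

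**Table I.** Theoretical studies relevant to the GLR error curve.

| Reference | Setting | Allows $\mu\to0$ | Result |
|---|---|---|---|
| [4] | Full observation | Yes | Bias and variance |
| [1] | Any sample set | Yes | Upper bounds involving $\lambda_N/\lambda_2$ |
| [5] | Geometric graphs, no noise | Yes | Limits above and below a critical rate |
| [6] | Graphs built from Gaussian mixtures | Yes | Asymptotic formula |
| [7], [8] | Kernels with concentrated features | Under assumptions | Error formula |
| [9] | Any matrix, logarithmic oversampling | No | Expected inverse |
| **This paper** | **Any weighted graph, random sampling** | **Yes** | **Error formula and validity criterion** |

The closest results are deterministic equivalents for ridge regression (Table I). Cheng and Montanari [7] and Misiakiewicz and Saeed [8] replace sampling by a scalar effective ridge. They assume concentration properties that graph eigenvectors need not have. Niu et al. [9] obtain a row-wise self-consistent equation without such assumptions. They require more samples than the effective dimension times its logarithm, and for GLR that dimension tends to $N$ as $\mu\to0$. This excludes the interpolating regime, where the effect in [1] is strongest.

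We avoid both restrictions by using the maximum principle in place of matrix concentration. There are four contributions:

1. An MSE formula on arbitrary graphs, with an error bound that is uniform down to $\mu=0$ (Theorem 1).
2. A proof that its error parameter is small if and only if GLR averages out noise (Theorem 2).
3. The order of the least noise-sensitive sample size on tori and scale-free expanders (Corollary 2, Proposition 2).
4. An account of what tuning can and cannot repair (Corollary 3, Proposition 3).

Several ideas are borrowed. Our self-consistent equation is the coherent potential approximation of Soven [10], and Lemma 2 is a form of the associated multiple-scattering identity. Malzahn and Opper [11] derived related equations for learning curves non-rigorously. Replacing random traps by a potential is classical in Euclidean homogenisation [12], [13]. Filters of the same form are exact averages under determinantal sampling [14], [15], which suggests our existence proof. The new ingredient is a stability estimate that holds on every graph (Lemmas 3 and 4).

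## II. Background and Problem Formulation

### A. Graphs and graph signals

The graph is connected and undirected, with $N\ge2$ vertices, edge weights $a_{uv}\ge0$ and degrees $d_v=\sum_u a_{uv}$. Its combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

Observations come from $y=x+n$. The signal $x$ may be fixed or random, with $s^2=\max_v\mathbb E x_v^2<\infty$. The noise $n$ is independent of $x$, with mean zero and covariance $\sigma^2I$.

In the *bandlimited model* of [1], $x$ has mean zero and its covariance is the projection onto the first $k$ eigenvectors of $L$. There we assume $\lambda_k<\lambda_{k+1}$, and $\mathrm{SNR}=k/(N\sigma^2)$.

### B. Notation for sampling

Each vertex $v$ enters the sample set $\mathcal S$ with probability $p_v\in(0,1)$, independently of everything else. We write $\delta_v$ for the indicator of $v\in\mathcal S$. The expected sample size is $m=\sum_vp_v$, and we assume $m>1$. Sampling is *uniform* if every $p_v$ equals $p=m/N$.

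### C. Reconstruction method

Given parameters $\mu_v\ge0$, GLR returns
$$
\hat x=\arg\min_f\ \sum_{v\in\mathcal S}\mu_v^{-1}(f_v-y_v)^2+f^TLf ,
$$
where $\mu_v=0$ imposes the constraint $f_v=y_v$. Ordinary GLR has a *scalar* parameter $\mu_v=\mu$, and $\mu=0$ is label propagation.

We write $\hat x=Ry$, with $R=0$ if $\mathcal S=\emptyset$. If $\mathcal S\neq\emptyset$ and all $\mu_v>0$, then
$$
R=(L+V)^{-1}V,\qquad V=\operatorname{diag}(V_v),\quad V_v=\delta_v/\mu_v .
$$

### D. Problem setting

We study $\mathrm{MSE}_z=\mathbb E(\hat x_z-x_z)^2$ and $\mathrm{MSE}=\sum_z\mathrm{MSE}_z$, averaged over signal, noise and sample set. Noise contributes $\sigma^2\xi_2$ to the MSE, where $\xi_2=\mathbb E\|R\|_F^2$ is the average of the *noise-sensitivity* of [1].

The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. We write $\asymp$ for equality up to such constants.

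## III. Main Theoretical Results

### A. Overview and proof approach

GLR gives vertex $v$ a random fidelity weight, either $0$ or $1/\mu_v$. Replacing this weight by its mean fails for small $\mu_v$, because one sample can do no more than fix the value at its own vertex. We instead choose a deterministic weight about which the *effect* of sampling $v$ has mean zero.

Section III-B shows that this replacement is accurate, and Section III-C identifies its range of validity. Sections III-D and III-E apply it to sample size.

### B. General results

**Definition 1.** For $\kappa\in(0,\infty)^N$, let $K=\operatorname{diag}(\kappa)$ and $F=(L+K)^{-1}K$. We call $\kappa$ the *effective weights*, and $F$ the *effective filter*, if
$$
(1-\mu_v\kappa_v)(1-F_{vv})=1-p_v\qquad\text{for every }v. \tag{1}
$$

**Lemma 1.** Equation (1) has exactly one solution. It depends continuously on $(p_v)$ and $(\mu_v)$, and is obtained by minimising a strictly convex function.

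*Proof.* See Appendix A. ∎

The filter $F$ is a stochastic matrix. It is GLR at full observation with parameters $1/\kappa_v$. For label propagation, (1) reads $F_{vv}=p_v$.

Define the leave-one-out filter $\Phi$, which is also stochastic, and the leave-one-out residual $\ell$:
$$
\Phi_{zv}=\frac{F_{zv}}{1-F_{zz}}\ \ (v\ne z),\qquad \Phi_{zz}=0,\qquad \ell=x-\Phi x .
$$
Our error parameter is
$$
\gamma_z=\sum_v\frac{\Phi_{zv}^2}{p_v},\qquad \gamma=\max_z\gamma_z .
$$
One can read $1/\gamma_z$ as the effective number of samples used to predict vertex $z$.

Let $\tau_v=\delta_v/p_v-1$ and $T=\operatorname{diag}(\tau)$. Our approximations to the reconstruction and to its error are
$$
\tilde x=F\big(x+T\ell+(I+T)n\big), \tag{2}
$$
$$
M_z=\mathbb E\big(x_z-(Fx)_z\big)^2+\sum_vF_{zv}^2\,\frac{\sigma^2+(1-p_v)\,\mathbb E\ell_v^2}{p_v}. \tag{3}
$$
The $\tau_v$ are independent and centred, with variance $(1-p_v)/p_v$. Hence $\mathbb E(\tilde x_z-x_z)^2=M_z$ exactly.

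We call the setting *admissible* if sampling is uniform, or $\max_vp_v\le\frac12$, or $\gamma<\frac14$. Uniform sampling thus needs no further assumption.

**Theorem 1.** Consider any connected weighted graph in an admissible setting. Let $\Lambda=\max_v(M_v+\mathbb E\ell_v^2)$, and let $\Psi$ be the stochastic matrix $\frac18\sum_{j\ge0}(\frac78\Phi)^j$. Then for every vertex $z$,
$$
\mathbb E(\hat x_z-\tilde x_z)^2\le C\sum_v\Psi_{zv}\Big(\gamma_v\Lambda+s^2e^{-1/(128\gamma_v)}\Big). \tag{4}
$$
In particular,
$$
\big|\sqrt{\mathrm{MSE}_z}-\sqrt{M_z}\big|^2\le\eta:=C\big(\gamma\Lambda+s^2e^{-1/(128\gamma)}\big). \tag{5}
$$
If $\sigma>0$, then
$$
\eta\le C\gamma\,(1+s^2/\sigma^2)\max_vM_v . \tag{6}
$$

*Proof Sketch.* Equation (1) makes $\tilde x$ satisfy the GLR equations up to a residual, which is a weighted sum of independent centred variables. The maximum principle bounds the squared error at $z$ by a residual term plus $\frac78$ of a $\Phi$-average of squared errors elsewhere. This bound fails only with probability exponentially small in $1/\gamma_z$. Iterating gives (4). See Appendix B for a full proof. ∎

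The constants do not depend on $N$, the spectrum, the edge weights or $\mu$. By (6), the error is relative to $\max_vM_v$, so the formula remains informative when the MSE tends to zero. By (4), vertices with large $\gamma_v$ affect $z$ only through the weight that $\Psi$ gives them.

**Remark 1.** The exponential term is needed. Join two equal cliques by an edge of vanishing weight, let $x=\pm1$ on them, and take $\sigma=\mu=0$, $p\le\frac12$ and $m\ge 10$. Then $\Lambda\to0$ and $\gamma\asymp1/m$. But a clique receives no sample with probability $e^{-\Theta(m)}$, and its error is then of order one.

### C. Range of validity

The parameter $\gamma$ is defined through the approximation. We now show that it measures a property of GLR itself. Let
$$
\nu_z=\mathbb E\Big[\sum_vR_{zv}^2\ \Big|\ z\notin\mathcal S\Big],\qquad \nu=\max_z\nu_z .
$$
Thus $\sigma^2\nu_z$ is the noise variance in the reconstruction at $z$ when $z$ is unobserved.

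**Theorem 2.** On every connected weighted graph, for every scalar $\mu\ge0$ and all sampling probabilities $p_v\le\frac12$,
$$
c\gamma\le\nu\le C\gamma .
$$

*Proof Sketch.* The proof of Theorem 1 handles small $\gamma$. Otherwise we increase $\mu$ until $\gamma$ is small, and use that $\nu$ can only decrease along the way. See Appendix C. ∎

Along any sequence of such problems, therefore, $\gamma\to0$ if and only if GLR passes a vanishing fraction of the noise variance to every unobserved vertex. The following sufficient condition is easy to check.

**Proposition 1.** Suppose that all edge weights are at most $1$, all degrees are at least $d_0$, and sampling is uniform with $p\ge2/d_0$. Then for every scalar $\mu\ge0$,
$$
\gamma\le\frac4{pd_0}.
$$
If $\mu=0$, then also $1-\frac{2}{pd_0}\le\frac{(1-p)\kappa_v}{pd_v}\le1$.

*Proof.* See Appendix D. ∎

This covers the dense Erdős–Rényi and blockmodel graphs of [1], for all $\mu$ and all $m\to\infty$. For $\mu=0$ and $pd_0\to\infty$, the effective weights are asymptotically those of personalised PageRank with restart probability $p$. This includes geometric graphs of radius $\varepsilon$ at the critical rate $p\asymp\varepsilon^2$, provided $pd_0\to\infty$. Neither limit in [5] applies at that rate.

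### D. The optimal sample size

On symmetric graphs, (1) becomes a scalar equation in the spectrum. Put
$$
f_i=\frac{\kappa}{\kappa+\lambda_i},\qquad \mathrm{df}_j=\sum_if_i^{\,j},\qquad h=\frac{\mathrm{df}_1}N .
$$

**Corollary 1.** Let the graph be vertex-transitive, with uniform sampling and scalar $\mu$. Then all effective weights equal the solution $\kappa$ of $(1-\mu\kappa)(1-h)=1-p$, and
$$
\gamma=\frac{\mathrm{df}_2/N-h^2}{p(1-h)^2}.
$$

(a) In the bandlimited model, let $b=\sum_{i\le k}(1-f_i)^2$ and
$$
M=b+\frac{\mathrm{df}_2}m\Big(N\sigma^2+\frac{(1-p)\,b}{(1-h)^2}\Big).
$$
Then $\big|\sqrt{\mathrm{MSE}/M}-1\big|\le C\sqrt{\gamma(1+\mathrm{SNR})}$.

(b) If $\mu=0$, then $\mathrm{df}_1=m$ and $\xi_2\asymp N\,\mathrm{df}_2/m$ for all $1<m<N$.

*Proof.* By uniqueness, $\kappa$ is invariant under automorphisms and hence constant. So $F$ has eigenvalues $f_i$, with $F_{zz}=h$ and $\sum_vF_{zv}^2=\mathrm{df}_2/N$.

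In (a), the signal covariance is also invariant. Hence $s^2=k/N$, $\mathbb E\ell_v^2=b/(N(1-h)^2)$ and $M_z=M/N$. Now apply (5) and (6).

In (b), $\xi_2=m+(1-p)N\nu$ and $N\mathrm{df}_2/m=m+(1-p)^2N\gamma$. For $p\le\frac12$, apply Theorem 2. For $p>\frac12$, both quantities lie in $[N/2,N]$. ∎

**Remark 2.** When $\gamma$ is not small, the formula can be off by a constant factor. On a ring with $\mu=0$ and $1\ll m\ll N$, GLR is linear interpolation, so $\xi_2/N\to2/3$. The formula gives $\mathrm{df}_2/m\to1/2$.

At low SNR the MSE is dominated by $\sigma^2\xi_2$. Following [1], we ask which sample size minimises $\xi_2$.

**Corollary 2.** Consider label propagation with uniform sampling on the $d$-dimensional discrete torus with $N$ vertices. The following orders hold, with constants depending only on $d$.

| Dimension | $\inf_m\xi_2$ | Minimising $m$ |
|---|---|---|
| $d\ge5$ | $\sqrt N$ | $\sqrt N$ |
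| $d=4$ | $\sqrt{N\log N}$ | $\sqrt{N/\log N}$ |
| $d=3$ | $N^{2/3}$ | $N^{1/3}$ |

For $d=2$ the infimum has order $N/\log N$, and for $d=1$ it has order $N$.

*Proof.* See Appendix E. ∎

So the $\sqrt N$ law holds well beyond bounded $\lambda_N/\lambda_2$, and four is its critical dimension. Uneven degrees move the optimum in the other direction.

**Proposition 2.** Consider unweighted graphs whose normalised Laplacians have spectral gap bounded below, and suppose that
$$
\sum_vd_v=O(N),\qquad \sum_vd_v^2=O(N\log N),\qquad \sum_v\min(d_v,N^{1/4})^2=\Omega(N\log N).
$$
For label propagation with uniform sampling, both $\inf_m\xi_2$ and the minimising sample size have order $\sqrt{N\log N}$. The constants depend only on those in the hypotheses.

*Proof.* See Appendix F. ∎

The hypotheses express expansion and a cubic degree law, the characteristic features of Barabási–Albert graphs [16], [17].

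### E. Sample size under tuned regularisation

In some ridge regression models, optimal tuning makes the risk monotone in the sample size [18], [19]. Theorem 1 gives a version of this on every graph, provided the tuning is vertex-wise.

**Corollary 3.** Suppose that $\gamma<\frac14$. Raise the sampling probabilities to any $p_v'\in[p_v,1]$ and set
$$
\mu_v'=\frac{p_v'-F_{vv}}{\kappa_v(1-F_{vv})}. \tag{7}
$$
Then the new errors satisfy $\sqrt{\mathrm{MSE}'_z}\le\sqrt{\mathrm{MSE}_z}+2\sqrt\eta$ for every $z$.

*Proof.* The same $\kappa$ solves (1) for $(p',\mu')$, so $F$, $\Phi$ and $\ell$ are unchanged. The quantities $M_z$, $\gamma$ and $\Lambda$ can only decrease. Apply (5) twice. The case $p'_v=1$ follows by continuity. ∎

Rule (7) uses neither the signal nor the noise level. On a vertex-transitive graph with uniform sampling, it maps a scalar $\mu$ to a scalar $\mu'$, so ordinary tuning is enough there. On general graphs it is not.

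**Proposition 3.** Fix any $\mathrm{SNR}>0$. There are arbitrarily large weighted graphs with the following property in the bandlimited model with $k=2$. For some uniform rate $p\asymp N^{-1/3}$ and some scalar $\mu$,
$$
\mathrm{MSE}(p,\mu)\le CN^{-1/3}\inf_{\mu'\ge0}\mathrm{MSE}(\text{full observation},\mu'),
$$
where the infimum is over scalars and $C$ depends only on the SNR.

*Proof.* See Appendix G. ∎

## IV. Discussion

Random sampling acts on GLR as a vertex-dependent change of regularisation, together with an explicit increase in variance. This explains why fewer samples can help: they supply smoothing that the chosen $\mu$ did not. When $\gamma$ is small, the same smoothing can be obtained from (7) without discarding anything. Before any data are collected, (1) and (3) predict the error of a proposed budget under a signal model, and $\gamma$ indicates how reliable the prediction is.

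The results have limits. They concern independent sampling and white noise, and do not cover greedy sample sets or bandlimited noise. The error in (6) is relative to the worst vertex, and we have not optimised the constants. When $\gamma$ is of order one, we determine the noise gain only up to constants.

## References

[1] B. Sripathmanathan, X. Dong and M. Bronstein, "On the impact of sample size in reconstructing noisy graph signals: A theoretical characterisation," arXiv:2406.16816, 2024.

[2] X. Zhu, Z. Ghahramani and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," *ICML*, 2003.

[3] M. Belkin, I. Matveeva and P. Niyogi, "Regularization and semi-supervised learning on large graphs," *COLT*, 2004.

[4] P.-Y. Chen and S. Liu, "Bias-variance tradeoff of graph Laplacian regularizer," *IEEE Signal Process. Lett.*, 2017.

[5] J. Calder, D. Slepčev and M. Thorpe, "Rates of convergence for Laplacian semi-supervised learning with low labeling rates," arXiv:2006.02765, 2020.

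[6] X. Mai and R. Couillet, "A random matrix analysis and improvement of semi-supervised learning for large dimensional data," *J. Mach. Learn. Res.*, 2018.

[7] C. Cheng and A. Montanari, "Dimension free ridge regression," *Ann. Statist.*, 2024.

[8] T. Misiakiewicz and B. Saeed, "A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator," arXiv:2403.08938, 2024.

[9] C. Niu, Z. Liao, Z. Ling and M. W. Mahoney, "Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton," arXiv:2502.13583, 2025.

[10] P. Soven, "Coherent-potential model of substitutional disordered alloys," *Phys. Rev.*, 1967.

[11] D. Malzahn and M. Opper, "A statistical physics approach for the analysis of machine learning algorithms on real data," *J. Stat. Mech.*, 2005.

[12] G. Papanicolaou and S. R. S. Varadhan, "Diffusion in regions with many small holes," in *Stochastic Differential Systems*, 1980.

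[13] D. Cioranescu and F. Murat, "Un terme étrange venu d'ailleurs," *Collège de France Seminar*, 1982.

[14] Y. Y. Pilavcı, P.-O. Amblard, S. Barthelmé and N. Tremblay, "Graph Tikhonov regularization and interpolation via random spanning forests," *IEEE Trans. Signal Inf. Process. Netw.*, 2021.

[15] M. Dereziński, F. Liang and M. W. Mahoney, "Exact expressions for double descent and implicit regularization via surrogate random design," *NeurIPS*, 2020.

[16] M. Mihail, C. Papadimitriou and A. Saberi, "On certain connectivity properties of the Internet topology," *J. Comput. Syst. Sci.*, 2006.

[17] B. Bollobás, O. Riordan, J. Spencer and G. Tusnády, "The degree sequence of a scale-free random graph process," *Random Struct. Algorithms*, 2001.

[18] P. Nakkiran, P. Venkat, S. Kakade and T. Ma, "Optimal regularization can mitigate double descent," *ICLR*, 2021.

[19] P. Patil and J.-H. Du, "Generalized equivalences between subsampling and ridge regularization," *NeurIPS*, 2023.

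## Appendix A. Proof of Lemma 1 and Basic Bounds

We use the following standard forms of the maximum principle. If $W\ge0$ is diagonal and non-zero, then:

- $(L+W)^{-1}$ has positive entries, which decrease as $W$ increases;
- each of its columns is largest on the diagonal;
- $(L+W)^{-1}W\mathbf 1=\mathbf 1$.

### A. Existence and uniqueness

Since $F_{vv}<1$, any solution of (1) has $w_v:=\mu_v\kappa_v<1$. We can therefore write $\kappa_v=t_v/(1+\mu_vt_v)$ with $t_v\in(0,\infty)$. Set
$$
Z(t)=\det(L+K)\prod_v(1+\mu_vt_v)=\sum_{U\ne\emptyset}\det([L]_{U^c})\prod_{v\in U}t_v\prod_{v\notin U}(1+\mu_vt_v),
$$
where $[L]_{U^c}$ is a principal submatrix. Proper principal minors of $L$ are positive. Hence $Z=\sum_{U\neq\emptyset}c_U\prod_{v\in U}t_v$ with every $c_U>0$. Differentiating the first expression gives
$$
t_v\,\partial_{t_v}\log Z=w_v+(1-w_v)F_{vv}.
$$
So (1) says that $\theta=\log t$ is a critical point of $\log Z(e^\theta)-\sum_vp_v\theta_v$.

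The indicator vectors of non-empty sets have convex hull $\{q\in[0,1]^N:\sum_vq_v\ge1\}$, which contains $(p_v)$ in its interior. The function is therefore coercive. Its Hessian is the covariance of a distribution charging all these vectors, so it is positive definite. There is thus exactly one critical point, and continuity follows from the implicit function theorem. ∎

### B. Basic bounds

Equation (1) is equivalent to $p_v=w_v+(1-w_v)F_{vv}$, so
$$
\max(w_v,F_{vv})\le p_v\le w_v+F_{vv}. \tag{8}
$$

Let $G=(L+K)^{-1}$. Let $K^z$ be $K$ with its $z$th entry set to zero, and put $G^z=(L+K^z)^{-1}$. The Sherman–Morrison formula gives $G^z_{zv}=G_{zv}/(1-F_{zz})$ for all $v$. For $v\ne z$ it gives
$$
\kappa_vG^z_{zv}=\Phi_{zv},\qquad \kappa_vG^z_{vv}=F_{vv}+F_{vz}\Phi_{zv}. \tag{9}
$$

In an admissible setting,
$$
\Phi_{zv}\le2p_v,\qquad \gamma\le2,\qquad \sigma^2\gamma_v\le4M_v. \tag{10}
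$$
For the first bound, (9) and $G^z_{zv}\le G^z_{vv}$ give $\Phi_{zv}\le p_v+F_{vz}\Phi_{zv}$, so it suffices that $F_{vz}\le\frac12$. If $\max_vp_v\le\frac12$, this follows from $F_{vz}\le F_{zz}\le p_z$. If $\gamma<\frac14$, it follows from $F_{vz}\le\Phi_{vz}\le\sqrt{\gamma_v}$. For uniform $p>\frac12$, the first bound is trivial.

The second bound follows because $\Phi$ is stochastic. The third follows from $\gamma_v\le2$ and
$$
M_v\ge\sigma^2\big(F_{vv}^2+(1-F_{vv})^2\gamma_v\big).
$$

## Appendix B. Proof of Theorem 1

We may assume that all $\mu_v>0$. Otherwise replace $\mu_v$ by $\mu_v+\varepsilon$ and let $\varepsilon\to0$. All quantities in the theorem converge, and admissibility persists for small $\varepsilon$.

In this appendix, $|X|=(\mathbb E_{x,n}X^2)^{1/2}$ denotes the norm over signal and noise with $\mathcal S$ fixed.

### A. An exact identity

**Lemma 2.** Let $H$ be diagonal with $H_v=\kappa_v+(V_v-\kappa_v)F_{vv}$. Then
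$$
H_v\tau_v=(V_v-\kappa_v)(1-F_{vv}),\qquad V=H(I+T),\qquad (L+V)F=H(I+T\Phi).
$$

*Proof.* If $v\notin\mathcal S$, then $V_v=0$, $\tau_v=-1$ and $H_v=\kappa_v(1-F_{vv})$. If $v\in\mathcal S$, then (1) gives $H_v=p_v/\mu_v$ and
$$
H_v\tau_v=(1-p_v)/\mu_v=(V_v-\kappa_v)(1-F_{vv}).
$$
This proves the first two identities. For the third, write $(L+V)F=K+(V-K)F$ and separate the diagonal of $F$. ∎

### B. Absorption by the sample

Fix $z$ and let $g_v=[(L+K^z+V)^{-1}]_{zv}$. Define
$$
A_v=g_vV_v,\qquad Q_v=g_v\kappa_v\ \ (v\neq z),\qquad Q_z=0,\qquad q(\mathcal S)=\sum_vQ_v .
$$
These are the probabilities that a random walk from $z$ is stopped at $v$ by a sample or by an effective weight, respectively.

**Lemma 3.**

(a) We have $\sum_v(A_v+Q_v)=1$ and $g_z\kappa_z(1-F_{zz})\le1$. For $v\ne z$, we have $Q_v\le\Phi_{zv}$ and $A_v\le\delta_v\Phi_{zv}/p_v$.

(b) The function $q$ decreases as $\mathcal S$ grows. The event $\mathcal E_z=\{q(\mathcal S\setminus\{z\})\le\frac34\}$ satisfies $\mathbb P(\mathcal E_z^c)\le2e^{-1/(128\gamma_z)}$.

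*Proof.* (a) The first three claims follow from the maximum principle, $g_v\le G^z_{zv}$ and (9). If $v\in\mathcal S\setminus\{z\}$, removing all other samples increases $g_v$. By Sherman–Morrison, (9) and (8),
$$
A_v\le\frac{G^z_{zv}}{\mu_v+G^z_{vv}}\le\frac{\Phi_{zv}}{w_v+F_{vv}}\le\frac{\Phi_{zv}}{p_v}.
$$

(b) Monotonicity follows from the maximum principle. For the tail bound we may assume $z\notin\mathcal S$.

We first bound the mean of $q$. Fix $v\ne z$ and condition on $\mathcal S\setminus\{v\}$. Let $G'$ be $(L+K^z+V)^{-1}$ computed without $v$, and put $\alpha=G'_{zv}/(\mu_v+G'_{vv})$.

If $v\in\mathcal S$, then $g_v=\mu_v\alpha$ and $A_v=\alpha$. In particular $\alpha\le\Phi_{zv}/p_v$. If $v\notin\mathcal S$, then $g_v=(\mu_v+G'_{vv})\alpha$. Averaging over $\delta_v$ gives $\mathbb E_vA_v=p_v\alpha$ and
$$
\mathbb E_vQ_v=\alpha\big(w_v+(1-p_v)\kappa_vG'_{vv}\big)\le\alpha(p_v+\Phi_{zv})\le\mathbb E_vA_v+\frac{\Phi_{zv}^2}{p_v}.
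$$
Here we used $G'\le G^z$ entrywise, (9), and $w_v+(1-p_v)F_{vv}\le p_v$. Summing over $v$ gives $\mathbb Eq\le1-\mathbb Eq+\gamma_z$. So $\mathbb Eq\le\frac58$ whenever $\gamma_z\le\frac14$.

Next we bound the fluctuations. By the resolvent identity, adding $v$ lowers $q$ by $\alpha\,(G'K^z\mathbf 1)_v$, which lies in $[0,\Phi_{zv}/p_v]$. Reveal the $\delta_v$ one at a time. The martingale increments of $q$ are $-(\delta_v-p_v)Y_v$, where $Y_v\in[0,\Phi_{zv}/p_v]$ is determined by the past. For $\theta>0$,
$$
\mathbb E_v\,e^{-\theta(\delta_v-p_v)Y_v}\le\exp\big(p_v(e^{-\theta Y_v}-1+\theta Y_v)\big)\le\exp\Big(\frac{\theta^2\Phi_{zv}^2}{2p_v}\Big).
$$
Hence $\mathbb P(q>\mathbb Eq+\frac18)\le e^{-1/(128\gamma_z)}$. This proves (b) when $\gamma_z\le\frac14$. For $\gamma_z>\frac14$ the claimed bound exceeds one. ∎

### C. Stability

**Lemma 4.** Let $e$, $r$ and $\beta$ be random vectors. Suppose that $\beta$ depends only on $\mathcal S$, and that neither $r_v$ nor $\beta_v$ depends on $\delta_v$. Suppose also that
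$$
(L+V)e=HTr+V\operatorname{diag}(\beta)\,n\qquad\text{whenever }\mathcal S\ne\emptyset .
$$
Then
$$
\begin{aligned}
\mathbb E\big[|e_z|^2;\mathcal E_z\big]\le{}&\frac78\sum_v\Phi_{zv}\mathbb E|e_v|^2+C\Big(\mathbb E|r_z|^2+\sum_v\Phi_{zv}\mathbb E|r_v|^2\Big)\\
&+C\sigma^2\Big(p_z\mathbb E\beta_z^2+\sum_v\frac{\Phi_{zv}^2}{p_v}\mathbb E\beta_v^2\Big).
\end{aligned}
$$

*Proof.* Since $q(\emptyset)=1$, the event $\mathcal E_z$ implies $\mathcal S\neq\emptyset$. It also implies $q(\mathcal S)\le\frac34$. Add $K^ze$ to both sides of the equation, invert, and use Lemma 2:
$$
\begin{aligned}
e_z={}&\sum_vQ_ve_v+g_z(V_z-\kappa_z)(1-F_{zz})r_z\\
&+\sum_{v\ne z}(A_v-Q_v)(1-F_{vv})r_v+\sum_vA_v\beta_vn_v .
\end{aligned}
$$
By Lemma 3(a) and Cauchy–Schwarz, the squared norms of the first three terms are at most
$$
\frac34\sum_v\Phi_{zv}|e_v|^2,\qquad |r_z|^2,\qquad \sum_v\Phi_{zv}\Big(1+\frac{\delta_v}{p_v}\Big)|r_v|^2 .
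$$
The noise is uncorrelated, so the squared norm of the fourth is
$$
\sigma^2\sum_vA_v^2\beta_v^2\le\sigma^2\Big(\delta_z\beta_z^2+\sum_v\delta_v\frac{\Phi_{zv}^2}{p_v^2}\beta_v^2\Big).
$$
Separate the first term from the others using $|a+b|^2\le\frac76|a|^2+7|b|^2$. Then take expectations, using that $r_v$ and $\beta_v$ do not depend on $\delta_v$. ∎

We will combine Lemma 4 with the following observation. If finite non-negative vectors satisfy $\epsilon\le\frac78\Phi\epsilon+(I+\Phi)b$ entrywise, then iteration gives
$$
\epsilon\le8\Psi(I+\Phi)b\le18\Psi b, \tag{11}
$$
because $\Psi\Phi\le\frac87\Psi$ entrywise.

### D. The signal term

Let $e=Rx-F(x+T\ell)$. By Lemma 2, for $\mathcal S\neq\emptyset$,
$$
(L+V)e=H\big[(I+T)x-(I+T\Phi)(x+T\ell)\big]=HTr,\qquad r=-\Phi T\ell .
$$
Since $\Phi_{vv}=0$, the entry $r_v$ does not depend on $\delta_v$. By independence, $\mathbb E|r_v|^2\le\gamma_v\Lambda$.

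On $\mathcal E_z^c$ we use a crude bound. The rows of $R$ and $F$ are non-negative and sum to at most one. Also $|\ell_z|\le2s$, and $F_{zz}|\tau_z|\le1$ by (8). Hence $|e_z|\le4s+|r_z|$.

Lemma 3(b), Lemma 4 with $\beta=0$, and (11) now give
$$
\mathbb E|e_z|^2\le C\sum_v\Psi_{zv}\big(\gamma_v\Lambda+s^2e^{-1/(128\gamma_v)}\big). \tag{12}
$$

### E. The noise term

The noise variance may be as small as $\sigma^2\gamma$, so we expand one order further. Put
$$
\zeta=(I+T)n,\qquad B=\Phi T\Phi,\qquad e'=Rn-F(\zeta-T\Phi\zeta).
$$
By Lemma 2, for $\mathcal S\neq\emptyset$,
$$
(L+V)e'=H\big[\zeta-(I+T\Phi)(I-T\Phi)\zeta\big]=HTB\zeta .
$$
Separating the diagonal of $B$ puts this in the form of Lemma 4, with
$$
r_v=\sum_{u\ne v}B_{vu}\zeta_u,\qquad \beta_v=\frac{1-p_v}{p_v}B_{vv}.
$$

The entry $B_{vu}=\sum_t\Phi_{vt}\tau_t\Phi_{tu}$ depends on neither $\delta_u$ nor $\delta_v$, so the hypotheses of that lemma hold. Moreover $\mathbb EB_{vu}^2\le\sum_t\Phi_{vt}^2\Phi_{tu}^2/p_t$. Therefore
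$$
\mathbb E|r_v|^2\le\mathbb E|(B\zeta)_v|^2=\sigma^2\sum_u\frac{\mathbb EB_{vu}^2}{p_u}\le\sigma^2\gamma_v\gamma . \tag{13}
$$
The term $u=v$ of this sum gives $p_v\mathbb E\beta_v^2\le\gamma_v\gamma$. The first bound in (10) gives $\mathbb E\beta_v^2\le4\gamma_v$. So the last line in Lemma 4 is at most $C\sigma^2\gamma_z\gamma$.

To treat $\mathcal E_z^c$, note that
$$
\begin{aligned}
(F\zeta)_z&=F_{zz}\zeta_z+(1-F_{zz})(\Phi\zeta)_z,\\
(FT\Phi\zeta)_z&=F_{zz}\tau_z(\Phi\zeta)_z+(1-F_{zz})(B\zeta)_z .
\end{aligned}\tag{14}
$$
Both $|(Rn)_z|$ and $F_{zz}|\zeta_z|$ are at most $\sigma$, so
$$
|e'_z|\le2\sigma+2|(\Phi\zeta)_z|+|(B\zeta)_z| .
$$
The event $\mathcal E_z^c$ is decreasing in $\mathcal S$, which gives $\mathbb E[\delta_v;\mathcal E_z^c]\le p_v\mathbb P(\mathcal E_z^c)$. Hence
$$
\mathbb E\big[|(\Phi\zeta)_z|^2;\mathcal E_z^c\big]\le\sigma^2\gamma_z\,\mathbb P(\mathcal E_z^c).
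$$
Since $\mathbb P(\mathcal E_z^c)\le C\gamma_z^2$ and $\gamma\le2$, we obtain $\mathbb E[|e'_z|^2;\mathcal E_z^c]\le C\sigma^2\gamma_z\gamma$. Lemma 4 and (11) then give
$$
\mathbb E|e'_z|^2\le C\sigma^2\gamma\sum_v\Psi_{zv}\gamma_v . \tag{15}
$$

### F. Completing the proof

We have $\hat x-\tilde x=e+e'-FT\Phi\zeta$. By (13) and (14),
$$
\mathbb E|(FT\Phi\zeta)_z|^2\le2\sigma^2\gamma_z\frac{F_{zz}^2}{p_z}+2\sigma^2\gamma_z\gamma\le C\gamma_z\Lambda .
$$
Here we used $\sigma^2F_{zz}^2/p_z\le M_z$, and $\sigma^2\gamma\le4\Lambda$ from (10). Adding (12) and (15), and using $\Psi_{zz}\ge\frac18$, proves (4). The triangle inequality gives (5).

It remains to prove (6). If $F_{vv}\le\frac12$, then $\mathbb E\ell_v^2\le4M_v$, because $x_v-(Fx)_v=(1-F_{vv})\ell_v$. Otherwise $M_v\ge\sigma^2/4$, so $\mathbb E\ell_v^2\le4s^2\le16(s^2/\sigma^2)M_v$. Finally, by (10),
$$
e^{-1/(128\gamma)}\le C\gamma^2\le C\gamma\max_vM_v/\sigma^2 .
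$$
Together these give (6). ∎

## Appendix C. Proof of Theorem 2

Take $\sigma=1$ and $\mu>0$. On the event $z\notin\mathcal S$ we have $\zeta_z=0$ and $\tau_z=-1$, so (14) gives
$$
(Rn)_z=(\Phi\zeta)_z-(1-F_{zz})(B\zeta)_z+e_z' .
$$
The first term does not depend on $\delta_z$ and has second moment $\gamma_z$. The event has probability at least $\frac12$, so by (13) and (15) the other terms have conditional second moments at most $C\gamma^2$. Maximising over $z$,
$$
|\sqrt\nu-\sqrt\gamma|\le C_1\gamma .
$$
This extends to $\mu=0$ by continuity. As $\gamma\le2$, it gives $\nu\le C\gamma$. It also gives $\nu\ge\gamma/4$ whenever $\gamma\le\gamma_0:=1/(4C_1^2)$.

It remains to show that $\nu\ge c$ when $\gamma>\gamma_0$. We use two facts.

*First, $\nu$ is non-increasing in $\mu$.* Minimising the GLR objective over the unobserved values gives harmonic extension, and leaves a positive semidefinite form $L_{\mathcal S}$ in the observed values. The $z$th row of $R$, restricted to $\mathcal S$, is therefore $h_z^T(I+\mu L_{\mathcal S})^{-1}$, where $h_z$ does not depend on $\mu$. Its norm is non-increasing in $\mu$.

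*Second, $\limsup_{\mu\to\infty}\gamma\le2/(m-1)$.* Let $W=\mu K$, and let $f$ be the $v$th column of $(\mu L+W)^{-1}$. Then $Wf$ is a probability vector, so $\|Lf\|_1\le2/\mu$. On our fixed graph it follows that $f_z=1/\operatorname{tr}W+O(1/\mu)$.

Since $F_{zv}=w_vf_z$, we get $\operatorname{tr}F\to1$, and (8) gives $\operatorname{tr}W\ge m-1-o(1)$. The claim now follows from
$$
\gamma_z\le\max_v\frac{\Phi_{zv}}{p_v}\le2\max_v\frac{F_{zv}}{w_v}.
$$

Suppose that $m>1+2/\gamma_0$. By continuity there is some $\mu'>\mu$ with $\gamma(\mu')=\gamma_0$. Then $\nu(\mu)\ge\nu(\mu')\ge\gamma_0/4$.

Suppose instead that $m\le1+2/\gamma_0$. Using $1-p_v\ge4^{-p_v}$ and $\sum_{v\neq z}p_v\ge\frac12$,
$$
\nu_z\ge\mathbb P\big(|\mathcal S\setminus\{z\}|=1\big)\ge\tfrac12\,4^{-m}\ge c .
$$
This completes the proof. ∎

## Appendix D. Proof of Proposition 1

Since $\kappa_zG^z_{zz}=F_{zz}/(1-F_{zz})$, equation (1) can be written as
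$$
\frac p{\kappa_z}=\mu+(1-p)G^z_{zz}. \tag{16}
$$
Let $t=\max_u1/\kappa_u$. By (9), $\sum_{u\ne z}G^z_{zu}\le t$. Row $z$ of the identity $G^z(L+K^z)=I$, together with $a_{uv}\le1$, gives
$$
1\le d_zG^z_{zz}\le1+t,\qquad (d_v+\kappa_v)G^z_{zv}\le t+G^z_{zz}\quad(v\ne z). \tag{17}
$$

Define $\phi$ by $p/\phi=\mu+(1-p)/d_0$. From (16) and (17), $t\le1/\phi+t/(pd_0)$, so $t\le2/\phi$. The same equations give $d_v/\kappa_v\ge d_0/\phi$. Hence, using $d_0\ge2$,
$$
\Phi_{zv}\le\frac{\phi}{d_0+\phi}\Big(t+\frac{1+t}{d_0}\Big)\le\frac{4+\phi/d_0}{d_0+\phi}\le\frac4{d_0}.
$$
This gives $\gamma\le4/(pd_0)$.

If $\mu=0$, then $t\le2/(pd_0)$ and $(1-p)\kappa_v/(pd_v)=1/(d_vG^v_{vv})$. The last claim follows from (17). ∎

## Appendix E. Proof of Corollary 2

By Corollary 1(b), $\xi_2\asymp N\mathrm{df}_2/\mathrm{df}_1$ with $\mathrm{df}_1=m$. This has order $N$ for $m\le2$ and for $m\ge N/2$. So assume $2\le m\le N/2$, which forces $\kappa\le4d$.

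The eigenvalues are indexed by integer vectors $j$ with $\|j\|_\infty\le N^{1/d}/2$, and $\lambda_j\asymp\|j\|^2N^{-2/d}$. Put $\rho=2+\min(N^{1/d},\kappa^{-1/2})$. We compare sums with radial integrals.

For $d\ge3$, we have $\sum_{j\ne0}(\kappa+\lambda_j)^{-1}\asymp N$, so $\kappa\asymp m/N$. Also $\sum_{j\neq0}(\kappa+\lambda_j)^{-2}\asymp Ng$, where $g=\rho$ for $d=3$, $g=\log\rho$ for $d=4$, and $g=1$ for $d\ge5$. Thus
$$
\xi_2\asymp N/m+mg ,
$$
and minimising over $m$ gives the table.

For $d=2$, we have $\mathrm{df}_1\asymp1+\kappa N\log\rho$ and $\mathrm{df}_2\asymp1+\kappa N$. The ratio $\mathrm{df}_2/\mathrm{df}_1$ is at least $c/\log N$, and has this order at $\kappa\asymp1/N$.

For $d=1$, both $\mathrm{df}_1$ and $\mathrm{df}_2$ have order $1+N\sqrt\kappa$. ∎

## Appendix F. Proof of Proposition 2

Constants here depend on those in the hypotheses, and $N$ is large. Sampled vertices give $\xi_2\ge m$. Each non-zero row of $R$ is a probability vector on $\mathcal S$, so also $\xi_2\ge cN/m$. It therefore suffices to prove two bounds:

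- $\xi_2\ge cN\log N/m$ for $\sqrt N/\log N\le m\le\sqrt N\log N$;
- $\xi_2\le Cm$ at $m=\sqrt{N\log N}$.

We work in this range of $m$.

*Effective weights.* By (16) and $d_vG^v_{vv}\ge1$, we have $\kappa_v\le2pd_v$. Let $\Sigma=\sum_u\kappa_u$. For a vector $f$, put $\bar f=\sum_u\kappa_uf_u/\Sigma$, so that $\bar f^2\le f^TKf/\Sigma$.

The functional $f\mapsto f_v-\bar f$ vanishes on constants. Cauchy–Schwarz and the spectral gap give
$$
(f_v-\bar f)^2\le Cf^TLf\Big(\frac1{d_v}+\sum_u\frac{\kappa_u^2}{\Sigma^2d_u}\Big)\le Cf^TLf\Big(\frac1{d_v}+\frac1\Sigma\Big).
$$
Hence
$$
\frac p{\kappa_v}=G_{vv}=\sup_f\frac{f_v^2}{f^T(L+K)f}\le C\Big(\frac1{d_v}+\frac1\Sigma\Big),
$$
that is, $\kappa_v\ge cp\min(d_v,\Sigma)$. Summing gives $\Sigma\ge cm\min(1,\Sigma)$, and so $\Sigma\ge cm$. Therefore
$$
cp\min(d_v,m)\le\kappa_v\le2pd_v .
$$
Let $D=\operatorname{diag}(d_v)$. Since $\max_vd_v=O(\sqrt{N\log N})$, we have $\theta D\le K\le2pD$ with $\theta=cp\min(1,m/\sqrt{N\log N})$.

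*The filter.* Let $P_t=e^{-tD^{-1}L}$ and $\pi_v=d_v/\sum_ud_u$. The spectral gap gives $P_t(z,v)/\pi_v\in[\frac12,2]$ for $t\ge t_0=C\log N$. By monotonicity of the inverse,
$$
\int_0^\infty e^{-2pt}P_t(z,v)\,dt\le d_vG_{zv}\le\int_0^\infty e^{-\theta t}P_t(z,v)\,dt . \tag{18}
$$
The upper bound shows that each row of $F$ has Euclidean norm at most $2p(t_0+2\|\pi\|_2/\theta)$, which is $p(\log N)^{O(1)}$.

Apply Theorem 1 with $x=0$ and $\sigma=1$. Both $\gamma$ and $\Lambda$ are at most $N^{-1/2}(\log N)^{O(1)}$, so summing (5) over vertices gives
$$
\big|\sqrt{\xi_2}-\|F\|_F/\sqrt p\,\big|\le(\log N)^{O(1)} .
$$
It thus suffices to prove the two bounds for $\|F\|_F^2/p$.

*Lower bound.* By (18), $G_{zv}\ge c/m$. Hence
$$
\frac{\|F\|_F^2}p\ge\frac{cN}{pm^2}\sum_v\kappa_v^2\ge\frac cm\sum_v\min(d_v,m)^2\ge\frac{cN\log N}m .
$$

*Upper bound.* At $m=\sqrt{N\log N}$ we have $\theta\asymp p$. Expanding in eigenvectors of the normalised Laplacian,
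$$
\sum_zG_{zv}^2\le\sum_zd_z\big[(L+\theta D)^{-1}\big]_{zv}^2\le\frac1{\theta^2N}+\frac C{d_v}.
$$
Multiplying by $\kappa_v^2/p\le4pd_v^2$ and summing over $v$ gives $\|F\|_F^2/p\le C(N\log N/m+m)\le Cm$. ∎

## Appendix G. Proof of Proposition 3

Constants here depend on the SNR.

*The graph.* Let $j$ be a large integer, and put $\omega=\sqrt j$ and $\alpha=\omega/(\omega-1)$. Take two cliques $\mathcal C_\pm$, each with $j^3$ vertices and internal edge weight $J\ge1$. Take two further sets $\mathcal B_\pm$, each with $j^2$ vertices. Add the following edges:

- every vertex of $\mathcal B_\pm$ is joined to every vertex of the corresponding $\mathcal C_\pm$ with weight $\omega/j^3$;
- every vertex of $\mathcal C_+$ is joined to every vertex of $\mathcal C_-$ with weight $(1+\alpha/j)/(2j^3)$.

The vector equal to $\pm1$ on $\mathcal C_\pm$ and $\pm\alpha$ on $\mathcal B_\pm$ has eigenvalue $1$. The other vectors that are constant on the four parts give the eigenvalues $0$, $\omega(1+1/j)$ and $\omega+(\omega+\alpha)/j$. Zero-sum vectors on $\mathcal B_+$ or $\mathcal B_-$ give the eigenvalue $\omega$, with multiplicity $2j^2-2$. Zero-sum vectors on a clique give eigenvalues at least $Jj^3$.

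So $\lambda_2=1<\lambda_3$, and the signal model does not depend on $J$. Also $N\asymp j^3$ and $\sigma^2\asymp j^{-3}$.

*Full observation.* Here $R=(I+\mu'L)^{-1}$. For every $J\ge1$ and $\mu'\ge0$,
$$
\mathrm{MSE}\ge\Big(\frac{\mu'}{1+\mu'}\Big)^2+\frac{\sigma^2(2j^2-2)}{(1+\mu'\omega)^2}\ge\frac cj .
$$
The first term gives this bound when $\mu'\ge1/\omega$, and the second gives it otherwise.

*Random sampling.* Take $p=1/j$. Let $J\to\infty$ and then $\mu\to0$. If $\mathcal S$ meets both cliques, the limiting reconstruction is as follows. Each clique receives the mean of its own observations. Sampled vertices of $\mathcal B_\pm$ keep their observations, and the others copy the value of their clique.

Signal error occurs only on $\mathcal B_\pm$, and totals at most $(\alpha-1)^2/j=O(j^{-2})$. The expected noise error is at most
$$
C\sigma^2(pj^2+1/p)=O(j^{-2}).
$$
The sample misses a clique with probability at most $2e^{-j^2}$, and the MSE is then at most $N(4s^2+\sigma^2)=O(1)$.

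There are finitely many sample sets, so some $\mu>0$ and some finite $J$ achieve $\mathrm{MSE}=O(j^{-2})$. The ratio to the best error at full observation is $O(1/j)=O(N^{-1/3})$. ∎
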